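\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\sk}{\mathsf k}
\newcommand{\sm}{\mathsf m}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Dimension-free dynamical mean field theory\\ for gradient descent on convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a dimension-free form of the dynamical mean-field theory (DMFT) of gradient descent. The setting is a linear model trained from zero, without regularization, on $n$ Gaussian samples with single-index labels and a loss with positive, bounded second derivative. When the population risk has a minimizer, the dimension and covariance are arbitrary, and the error of the theory is the bias--variance scale of the problem times a negative power of an effective dimension. The number of steps may be a stretched exponential of that dimension, as long as the number of fitted directions stays suitably small compared with $n$. For power-law spectra and teachers of diverging norm, we deduce that DMFT predicts the test error up to a factor $1+o(1)$, even though this error may vanish and the number of steps may far exceed $n$. This holds for noisy labels, through the overfitting phase. It also holds for the noiseless perceptron with logistic loss, until the error reaches the rate predicted for the max-margin classifier. For Lipschitz losses, both statements extend to stochastic gradient descent with large enough batches. Finally, we give a recursion that approximates the DMFT prediction at step $T$, to fixed accuracy on the bias--variance scale, using $O(\log^3T)$ time points.
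\end{abstract}

\section{Introduction}
Dynamical mean-field theory (DMFT) replaces a learning algorithm run on a large random dataset by effective processes for one sample and one weight, coupled through memory kernels. It was brought from the physics of disordered systems to stochastic gradient descent (SGD) in \cite{MKUZ}, and made rigorous in \cite{CCM,GTMKZ}. Those theorems fix the number of steps, let the sample size $n$ and the dimension $d$ grow proportionally, and control an additive error.

One of the main current uses of DMFT is the computation of scaling laws \cite{BAP,YMB}, where none of these conventions fits. Suppose that the eigenvalues of the covariance decay as $j^{-a}$, with $a>1$. The ratio $n/d$ then plays no role. The excess risk can be as small as a negative power of $n$, so an additive $o(1)$ error says nothing about it. The memory terms reach order one only after about $n^a$ steps, whereas a proof by iterative Gaussian conditioning uses up the randomness of the data in $n$ steps. For the square loss, random matrix theory avoids these difficulties. For the losses used in classification and robust regression, the iterates are no longer functions of a resolvent.

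We show that the DMFT equations are nevertheless correct in this regime. Consider
\begin{equation}\label{eq:gd}
F(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,y_i),\qquad
\theta_{k+1}=\theta_k-\gamma\nabla F(\theta_k),\qquad\theta_0=0 .
\end{equation}
Here $x_i=\Sigma^{1/2}z_i$ with $z_i\sim\mathcal N(0,I_d)$. The label $y_i$ depends on $x_i$ only through $\zeta_i=e\cdot z_i$, for a unit vector $e$, so the teacher is $\Sigma^{-1/2}e$. The loss is convex, with positive and bounded second derivative. Our results are the following.
\begin{enumerate}
\item A non-asymptotic coupling of \eqref{eq:gd} with its DMFT, with constants independent of $d$, $\Sigma$, $e$ and the number of steps (Theorem \ref{th:main}). It needs a population minimizer and the two restrictions \eqref{eq:horizon} on the horizon.
\item For power-law data, a teacher of diverging norm and noisy labels, the ratio of the true to the predicted excess risk tends to one for up to $O(n^a)$ steps. For strongly convex losses it does so for any number of steps (Corollary \ref{cor:power}).
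\item On the same data, the analogous statement for the classification error of the noiseless perceptron with logistic loss, with its scaling exponent, up to a crossover time (Theorem \ref{th:perc}).
\item The last two results for mini-batch SGD with a Lipschitz loss, when the batch size times the predicted error is large compared with $\log n$ (Corollary \ref{cor:sgd}).
\item In the setting of the first result, a stable recursion on a geometric time grid that approximates the DMFT prediction (Theorem \ref{th:solver}).
\end{enumerate}

\section{Related works}
Celentano, Cheng and Montanari \cite{CCM} proved DMFT for gradient flow with isotropic data. Gerbelot, Troiani, Mignacco, Krzakala and Zdeborov\'a \cite{GTMKZ}, our starting point, treated stochastic algorithms and well-conditioned covariances. They named stable integration at large times as an open difficulty. Later extensions include \cite{FW,DGPZ}. All of these allow non-convex losses, which we do not, and all concern bounded times and proportional dimensions.

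Reeves \cite{Reeves} gave a non-asymptotic coupling for general first-order methods, with constants exponential in the number of steps. Longer horizons are known for approximate message passing \cite{LW}, for Langevin algorithms in a spiked matrix model \cite{Langevin}, and for $n\gg d$, where the memory terms disappear \cite{Han}. The exchange of the large-time and large-dimension limits at proportional dimensions is studied in \cite{Frozen}.

The closest results in spirit are the dimension-free theories of ridge regression \cite{CM,MS}, which give multiplicative approximations for a static problem with square loss. The dynamical theories of scaling laws in \cite{BAP,PPXP,YMB} also use the square loss. For other convex losses, early stopping has been analyzed up to constant factors \cite{WYW}. The exponent of max-margin classification with power-law data was derived with statistical physics methods in \cite{CLKZ}. We know of no earlier sharp description of gradient descent with reused data, a non-quadratic loss and a power-law spectrum.

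Several ingredients of our proof are borrowed. Writing mean-field equations as a convex problem in a Hilbert space appears in \cite{MRSY,CCPV}. We run Gaussian conditioning \cite{Bolthausen,BM} backwards, building the matrix from the effective fields; see \cite{Lu,Reeves} for closely related constructions. Our time discretization is a form of regularized dual averaging \cite{Xiao}, and the last iterate of SGD is handled as in \cite{SZ}. The new step is to compress the true and the mean-field dynamics by the same short recursion. The stability of that recursion then yields the concentration estimates needed to couple them at the scale of the excess risk.

\section{Main result}

\subsection{Examples of problems belonging to the considered family}
\paragraph{Noisy classification and regression.}
Theorem \ref{th:main} covers the logistic loss $\log(1+e^{-yr})$ whenever $y\zeta$ takes both signs with positive probability. It covers $\log\cosh(r-y)$ when $\E|y|<\infty$, and $(r-y)^2/2$ when $\E y^4<\infty$. The model need not be well specified.

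\paragraph{Proportional dimensions.}
If $\Sigma$ is well conditioned and $n/d$ is a large enough constant, Theorem \ref{th:main} holds for $\exp(d^c)$ steps.

\paragraph{Power-law data.}
The usual capacity and source conditions prescribe the decay of the eigenvalues $\sigma_j$ of $\Sigma$ and of the coefficients $e_j$. We treat the range in which $\sum_je_j^2/\sigma_j$ diverges polynomially with $d$.

\paragraph{The noiseless perceptron.}
For $y=\operatorname{sign}\zeta$ and the logistic loss, which is the numerical example of \cite{GTMKZ}, there is no population minimizer. The weights diverge, and a vanishing fraction of the samples carries the gradient. This case is Theorem \ref{th:perc}.

\subsection{Statement of the main theorem}
\paragraph{Notations.}
We take $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$. Primes on $\ell$ are derivatives in its first argument. For a horizon of $T\ge1$ steps, set $\tau=\gamma T$ and
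\begin{equation}\label{eq:scales}
\df(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad
\cE=\sum_j\frac{e_j^2}{1+\tau\sigma_j}+\frac{1+\df(1/\tau)}n,\qquad
\kappa=n\cE .
\end{equation}
Thus $\df(1/\tau)$ counts the directions fitted by time $\tau$, and $\cE$ is the usual sum of a bias and a variance. We call $\kappa$ the effective dimension. It is large whenever $\cE$ is well above the parametric rate $1/n$.

\paragraph{Assumptions.}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=.6in]
\item The samples are i.i.d.\ as in \eqref{eq:gd}, and the law of $(\zeta,y)$ is fixed.
\item $\ell(\cdot,y)$ is $C^2$ with $0<\ell''\le1$, and $\E|\ell(0,y)|+\E\,\ell'(0,y)^4<\infty$.
\item The function $m\mapsto\E\,\ell(m\zeta,y)$ has a minimizer $m^\circ$.
\item $6\gamma(\sigma_1+\tr\Sigma/n)\le1$.
\end{enumerate}

The DMFT equations describe $w=\Sigma^{1/2}\theta$. They have the form given in \cite{GTMKZ}, but are evaluated at the actual $n$ and $\Sigma$, with no limit taken. Starting from $w_0=0$, put $m_k=\E[e\cdot w_k]$, $w_k^\perp=w_k-m_ke$ and $v_k^2=\E\|w_k^\perp\|^2$, and let
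\begin{align}
r_k&=m_k\zeta+\omega_k+\sum_{l<k}R_\theta(k,l)g_l,\qquad g_k=\ell'(r_k,y)\in\R,\label{eq:d1}\\
f_k&=\E[\zeta g_k]\,e+\sum_{l\le k}R_g(k,l)w_l^\perp+\frac{u_k}{\sqrt n}\in\R^d,\label{eq:d2}\\
R_g(k,l)&=\E\frac{\partial g_k}{\partial\omega_l},\qquad
R_\theta(k,l)=\frac1{\sqrt n}\sum_j\frac{\partial w_{k,j}}{\partial u_{l,j}},\label{eq:d3}\\
w_{k+1}&=w_k-\gamma\Sigma f_k .\label{eq:d4}
\end{align}
The centered Gaussian processes $\omega$ and $u$ are independent of each other and of $(\zeta,y)$. Their covariances are $\E[\omega_k\omega_l]=\E[w_k^\perp\cdot w_l^\perp]$ and $\E[u_ku_l^\top]=\E[g_kg_l]I_d$.

With $G$ an independent standard Gaussian, let
\[
\mathsf R(m,v)=\E\,\ell(m\zeta+vG,y)-\E\,\ell(m^\circ\zeta,y).
\]
The excess risk of $\theta$ is $\cR(\theta)=\mathsf R(e\cdot w,\|w-(e\cdot w)e\|)$. Its DMFT prediction is $\bar\cR_T=\mathsf R(m_T,v_T)$.

\begin{theorem}[Dimension-free DMFT]\label{th:main}
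Assume (A1)--(A4). There are an absolute constant $c>0$ and a constant $c_0>0$, depending only on $\ell$ and the law of $(\zeta,y)$, with the following property. Let $M\ge1$ and suppose that
\begin{equation}\label{eq:horizon}
\df(M/\tau)\le c_0n,\qquad\log T\le\kappa^c .
\end{equation}
Then the data and the process \eqref{eq:d1}--\eqref{eq:d4} can be coupled so that, with probability at least $1-C\kappa^{-c}$,
\[
\|\Sigma^{1/2}\theta_T-w_T\|^2+\frac1\tau\|\theta_T-\Sigma^{-1/2}w_T\|^2+|\cR(\theta_T)-\bar\cR_T|\le C\kappa^{-c}\,\cE .
\]
The constant $C$ depends only on $M$, $\ell$ and the law of $(\zeta,y)$.
\end{theorem}

Since $M$ is arbitrary, $\df(1/\tau)$ may be a large multiple of $n$. The theorem therefore includes regimes in which the memory terms are of order one.

For scaling laws we let $n\to\infty$ under the following assumptions.
\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=.6in]
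\item $\sigma_j\asymp j^{-a}$ and $e_j^2\asymp j^{-1-2\beta}$ uniformly in $j$ and $n$, with $a>1$, $0<\beta<a/2$ and $d\ge4n$.
\item The step $\gamma>0$ is fixed and satisfies (A4).
\end{enumerate}

\begin{corollary}[Noisy labels]\label{cor:power}
Assume (A1)--(A3) and (B1)--(B2), with $m^\circ\ne0$ and $\E\,\ell'(m^\circ\zeta,y)^2>0$. For every sequence $1\le T=O(n^a)$,
\[
\frac{\cR(\theta_T)}{\bar\cR_T}\xrightarrow{P}1,\qquad
\bar\cR_T\asymp T^{-2\beta/a}+\frac{T^{1/a}}n .
\]
If $\inf\ell''>0$, the convergence of the ratio holds for every sequence $T\ge1$.
\end{corollary}

\begin{theorem}[Noiseless perceptron]\label{th:perc}
Assume (A1) and (B1)--(B2), with $y=\operatorname{sign}\zeta$ and the logistic loss. Let $\mathrm{err}(\theta)$ be the probability of misclassifying a new sample, and let $\overline{\mathrm{err}}_T=\pi^{-1}\operatorname{arccot}(m_T/v_T)$. If $T\to\infty$ and $T=O(n^{(a+\beta)/(1+\beta)})$, then
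\[
\frac{\mathrm{err}(\theta_T)}{\overline{\mathrm{err}}_T}\xrightarrow{P}1,\qquad
\overline{\mathrm{err}}_T\asymp T^{-\beta/(a+\beta)} .
\]
\end{theorem}

At the end of this range the error is of order $n^{-\beta/(1+\beta)}$, the rate predicted in \cite{CLKZ} for the max-margin classifier.

\begin{corollary}[Mini-batches]\label{cor:sgd}
At each step, keep each sample independently with probability $b=b_n$ and divide the gradient by $b$. Consider either the setting of Corollary \ref{cor:power}, with $T=O(n^a)$ and $\ell'$ bounded, or the setting of Theorem \ref{th:perc}. Suppose that $bn/\log n$ times the predicted error tends to infinity. Then the error of the last SGD iterate, divided by the same prediction, tends to one in probability.
\end{corollary}

\section{Proof}
Subsection \ref{sec:lift} shows that the DMFT equations are themselves a gradient descent on a convex function. Subsection \ref{sec:compress} replaces any such descent by a stable recursion with few steps. Subsection \ref{sec:couple} couples the two short recursions. The other results of Section 3 are proved in the appendices.

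\paragraph{Notations for the proof.}
Theorem \ref{th:perc} needs a slightly larger model, which we use throughout. Let $P=I-ee^\top$, $s\in(0,1]$ and
\[
x_i=\Sigma^{1/2}(s\zeta_ie+Pz_i),\qquad i\le n',\qquad|n'-n|\le C\sqrt n .
\]
The pairs $(\zeta_i,y_i)$ are i.i.d.\ and independent of the standard Gaussian matrix $Z$ with rows $z_i$. We assume $\E\zeta^2=1$ and $\E\zeta^4\le C$, and that the law of $y$ is fixed. Sums over samples are still divided by $n$, which need not be an integer. Model (A1) is the case $s=1$, $n'=n$, with $\zeta$ Gaussian. Assumptions (A2) and (A4) remain in force.

Constants $c,C$ may change from line to line. We write $\psi(x)=\min(x,x^2)$, $\Lambda=1+\log T$ and $\|\theta\|_H^2=\langle\theta,H\theta\rangle$.

\subsection{A first step: the DMFT equations as a gradient descent}\label{sec:lift}
We describe two systems with the same notation. In both, $w=\Sigma^{1/2}\theta$, $w^\perp=w-m(\theta)e$ and $v(\theta)=\|w^\perp\|$.

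In the \emph{sample system}, weights lie in $\R^d$ and predictions in $\R^{n'}$. We put $\langle g\rangle=\frac1n\sum_ig_i$, $m(\theta)=e\cdot w$ and $X^\perp\theta=Zw^\perp$.

In the \emph{mean-field system}, weights lie in $L^2(\Omega';\R^d)$ and predictions in $L^2(\Omega)$. The space $\Omega'$ is generated by countably many independent Gaussians. The space $\Omega$ is generated by $(\zeta,y)$ and countably many independent Gaussians. We fix:
\begin{itemize}
\item a linear isometry $\cI$ from $L^2(\Omega';\R^d)$ into the centered Gaussian variables of $\Omega$ independent of $(\zeta,y)$;
\item linear isometries $\cJ_1,\dots,\cJ_d$ from $L^2(\Omega)$ into mutually independent spaces of centered Gaussians of $\Omega'$, with $\cJ=(\cJ_j)_{j\le d}$.
\end{itemize}
We leave infinitely many Gaussians unused on each side, and put
\[
\langle g\rangle=\E g,\qquad m(\theta)=\E[e\cdot w],\qquad X^\perp\theta=\cI w^\perp+n^{-1/2}\cJ^*w^\perp .
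\]

In both systems, predictions have norm $\langle g^2\rangle^{1/2}$, and we define
\[
X\theta=s\,m(\theta)\zeta+X^\perp\theta,\qquad F(\theta)=\langle\ell(X\theta,y)\rangle .
\]
The function $F$ is convex, with $\nabla F(\theta)=X^*\ell'(X\theta,y)$.

\begin{lemma}\label{lem:lift}
For $s=1$, gradient descent on $F$ in the mean-field system solves \eqref{eq:d1}--\eqref{eq:d4}.
\end{lemma}
\begin{proof}
Put $\omega_k=\cI w_k^\perp$ and $u_k=\cJ g_k$. These have the required covariances. Suppose that $w_{k,j}$ is an affine function of $(u_{l,j})_{l<k}$. Then
\[
n^{-1/2}\cJ^*w_k^\perp=\sum_{l<k}R_\theta(k,l)g_l,
\]
which gives \eqref{eq:d1}. So $g_k$ is a function of $(\zeta,y,\omega_{\le k})$ that is Lipschitz in $\omega$. Stein's lemma gives $\cI^*g_k=\sum_{l\le k}R_g(k,l)w_l^\perp$. Hence $X^*g_k=\Sigma^{1/2}f_k$, and $w_{k+1,j}$ is affine in $(u_{l,j})_{l\le k}$.
\end{proof}

Define an operator $K$ and two families of norms by
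\[
\|\theta\|_K^2=s^2m(\theta)^2+v(\theta)^2,\qquad
|\theta|_\lambda^2=v(\theta)^2+\lambda\|\theta\|^2,\qquad
\|\theta\|_t^2=\|\theta\|_K^2+\|\theta\|^2/t .
\]
Let $\|\cdot\|_{t,*}$ be the dual of $\|\cdot\|_t$. In the sample system $K\preceq\Sigma$. In the mean-field system, $K$ acts as the sample $K$ on deterministic vectors and as $\Sigma$ on centered ones.

Let $\lambda_1$ be the least $\lambda\ge0$ with $\df(\lambda)\le n$, so that $\lambda_1\le\tr\Sigma/n$. The two systems share the following properties, proved in Appendix \ref{app:prob}.

\begin{lemma}\label{lem:geom}
Fix $R$, $\lambda$, and a function $\chi(\cdot,y)$ that is $1$-Lipschitz and positively homogeneous. Write $\Delta=\mu\zeta+X^\perp\theta$. The following hold for all $(\mu,\theta)$ in the mean-field system, and with probability $1-C/n$ in the sample system.
\begin{enumerate}[label=(\roman*)]
\item $\|\Delta\|^2\le6(\mu^2+|\theta|_{\lambda_1}^2)$. In the mean-field system, $6$ can be replaced by $4$.
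\item $\big|\langle\chi(\Delta,y)-\E_G\chi(\mu\zeta+v(\theta)G,y)\rangle\big|\le C\big(\sqrt{\df(\lambda)/n}+n^{-1/4}\big)(|\mu|+|\theta|_\lambda)$.
\item There is $c_1\in(0,1]$, depending only on the bound on $\E\zeta^4$, with the following property. If $\df(\lambda)\le c_1n$, $\|r\|\le R$ and $\nu^2:=\mu^2+v(\theta)^2\ge\lambda\|\theta\|^2$, then
\[
\langle\ell(r+\Delta,y)-\ell(r,y)-\ell'(r,y)\Delta\rangle\ge c_R\,\psi(\nu).
\]
The constant $c_R>0$ does not depend on $\lambda$.
\end{enumerate}
\end{lemma}

The remaining arguments use only the following hypothesis. It involves numbers $M\ge1$, $\cE$, $|m^\circ|\le C$ and $F^\circ$, of which only $F^\circ$ may depend on the system. Set
\[
N(\theta)^2=(s\,m(\theta)-m^\circ)^2+v(\theta)^2,\qquad
\cE_t=\min(1,\tau\cE/t),\qquad g^\circ=\ell'(m^\circ\zeta,y),\qquad\kappa=n\cE .
\]
\begin{enumerate}[label=\textbf{(G\arabic*)},leftmargin=.6in,start=0]
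\item $\df(M/\tau)\le c_1n$, $\df(1/\tau)\le Cn\cE$ and $1/(2T)\le\cE\le C$.
\item $F(0)-F^\circ\le C$, and for each $t\in[\gamma,\tau]$ some $\theta^t$ satisfies $F(\theta^t)-F^\circ\le C\cE_t$ and $N(\theta^t)^2+\|\theta^t\|^2/t\le C\cE_t$.
\item $F(\theta)-F^\circ+\|\theta\|^2/(8t)\ge c\,\psi(N(\theta))-C\cE_t$ for all $\theta$ and all $t\in[\gamma,\tau]$.
\end{enumerate}

\begin{lemma}\label{lem:G}
Assume (A1)--(A4) and $\df(M/\tau)\le c_0n$, with $c_0$ small enough. Take $\cE$ from \eqref{eq:scales} and $F^\circ=\langle\ell(m^\circ\zeta,y)\rangle$. Then (G0)--(G2) hold in the mean-field system, and with probability $1-C\kappa^{-1/2}$ in the sample system.
\end{lemma}
\begin{proof}
(G0) follows from $\df(1/\tau)\le M\df(M/\tau)$ and $\gamma\sigma_1\le1$.

Let $\Delta=X\theta-m^\circ\zeta$. For $\lambda\in\{1/\tau,M/\tau\}$ and all $\theta$, we claim that
\begin{equation}\label{eq:noise}
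|\langle g^\circ\Delta\rangle|\le C'\sqrt{(\df(\lambda)+\sqrt\kappa)/n}\;\big(N(\theta)+\sqrt\lambda\|\theta\|\big),
\end{equation}
where $C'$ does not depend on $M$. Optimality of $m^\circ$ gives $\E[g^\circ\zeta]=0$. In the mean-field system, \eqref{eq:noise} then follows from \eqref{eq:Jstar}, for every $\lambda$ and without the term $\sqrt\kappa$. In the sample system, use Chebyshev's inequality for $\langle g^\circ\zeta\rangle$ and $\|g^\circ\|^2$, and Gaussian concentration for $Z^\top g^\circ$.

For (G1), let $\theta^t$ minimize $N^2+\|\theta\|^2/t$. The minimum is $(m^\circ)^2\sum_je_j^2/(1+t\sigma_j)\le C\cE_t$. Now use $F-F^\circ\le\langle g^\circ\Delta\rangle+\|\Delta\|^2/2$, together with \eqref{eq:noise}, Lemma \ref{lem:geom}(i) and $\lambda_1\le M/\tau$.

For (G2) there are three cases.
\begin{itemize}
\item If $N^2\le M\|\theta\|^2/\tau$, convexity and \eqref{eq:noise} at $\lambda=1/\tau$ give $F-F^\circ\ge-\|\theta\|^2/(16t)-C\cE$. This suffices.
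\item Otherwise, Lemma \ref{lem:geom}(iii) at $r=m^\circ\zeta$ gives $F-F^\circ\ge\langle g^\circ\Delta\rangle+c'\psi(N)$, with $c'$ independent of $M$ and $c_0$. If $N\le1$, conclude by \eqref{eq:noise} at $\lambda=1/\tau$.
\item If instead $N>1$, \eqref{eq:noise} at $\lambda=M/\tau$ bounds the linear term by $c'N/2$, once $c_0$ is small. In the sample system we also need $n$ large, which we may assume because the claim is empty for bounded $\kappa$.\qedhere
\end{itemize}
\end{proof}

\subsection{Compressing time}\label{sec:compress}
This subsection is deterministic. It applies to either system, given (G0)--(G2) and the conclusions of Lemma \ref{lem:geom}. Let $L=6(K+\lambda_1)$. Then
\[
X^*X\preceq L\preceq\gamma^{-1}I,\qquad L\preceq C(K+1/t)\quad\text{for }t\le\tau .
\]
The nonnegative quadratic $Q=3(N^2+\lambda_1\|\cdot\|^2)$ has Hessian $L$.

For $\varepsilon\in[0,1/2]$ define
\begin{equation}\label{eq:grid}
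t_0=0,\qquad h_k=\gamma\max(1,\lfloor\varepsilon t_k/\gamma\rfloor),\qquad t_{k+1}=t_k+h_k,\qquad H_k=I+\varepsilon t_kL .
\end{equation}
Let $q$ be the last index with $t_q\le\tau$. Then
\[
q\le C\Lambda/\varepsilon,\qquad\tau-t_q\le\varepsilon\tau,\qquad\sum_{k<q}h_k/t_{k+1}\le\Lambda,\qquad h_kL\preceq H_k .
\]
The \emph{short recursion} is
\begin{equation}\label{eq:short}
\phi_k+\varepsilon t_k\nabla Q(\phi_k)=-\sum_{l<k}h_l\nabla F(\phi_l).
\end{equation}
With $\tilde F=F+\varepsilon Q$, it reads $H_{k+1}(\phi_{k+1}-\phi_k)=-h_k\nabla\tilde F(\phi_k)$. For $\varepsilon=0$ it is gradient descent.

\begin{lemma}[Stability]\label{lem:stab}
Let $\varepsilon>0$, and let $F_l$ be convex functions with Hessians at most $L$. Let $\phi$ and $\phi'$ solve \eqref{eq:short} with $\nabla F$ replaced at step $l$ by $\nabla F_l$ and by $\nabla F_l+\rho_l$, respectively. Then, for $k\le q$:
\begin{enumerate}[label=(\roman*)]
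\item if $\|\rho_l\|_{t_{l+1},*}\le\delta$ for all $l$, then $\|\phi_k-\phi_k'\|_{t_k}\le2\delta/\varepsilon$;
\item if $\|\rho_l\|_{t_{l+1},*}\le\delta\,\cE_{t_{l+1}}^{1/2}$ for all $l$, then $\|\phi_k-\phi_k'\|_{t_k}\le\delta\Lambda\,\cE_{t_k}^{1/2}/\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $E_k=\phi_k'-\phi_k$ satisfies
\[
H_{k+1}E_{k+1}=(H_k-h_kB_k)E_k-h_k\rho_k,\qquad0\preceq h_kB_k\preceq H_k .
\]
Since $H_{k+1}^{-1}\preceq H_k^{-1}$, we get $\|E_{k+1}\|_{H_{k+1}}\le\|E_k\|_{H_k}+h_k\|\rho_k\|_{H_{k+1}^{-1}}$. Also $H_k\succeq\varepsilon t_k(K+1/t_k)$. Therefore
\[
\|E_k\|_{t_k}\le\frac1{\varepsilon\sqrt{t_k}}\sum_{l<k}\frac{h_l}{\sqrt{t_{l+1}}}\|\rho_l\|_{t_{l+1},*}.
\]
This gives (i). It gives (ii) because $t\cE_t$ is nondecreasing.
\end{proof}

\begin{lemma}[Compression]\label{lem:comp}
For $1\le k\le q$ we have $N(\phi_k)^2+\|\phi_k\|^2/t_k\le C\cE_{t_k}$. Moreover, gradient descent satisfies $\|\nabla F(\theta_k)\|\le C\sqrt{\tau\cE}/(\gamma k)$ for $1\le k\le T$, and
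\[
\|\phi_q-\theta_T\|_\tau^2\le C\varepsilon^{1/4}\Lambda^{1/2}\cE .
\]
\end{lemma}
\begin{proof}
Write $\Delta_k=\phi_{k+1}-\phi_k$ and $D^2=\tau\cE$.

\emph{Size of the iterates.} The Hessian of $\tilde F$ lies between $\varepsilon L$ and $H_{k+1}/h_k$. Hence, for every $\theta$,
\[
2h_k\big(\tilde F(\phi_{k+1})-\tilde F(\theta)\big)\le\|\phi_k-\theta\|_{H_{k+1}}^2-\varepsilon h_k\|\phi_k-\theta\|_L^2-\|\phi_{k+1}-\theta\|_{H_{k+1}}^2 .
\]
Taking $\theta=\phi_k$ shows that $\tilde F$ decreases by at least $h_kG_k^2/2$, where $G_k=\|\nabla\tilde F(\phi_k)\|_{H_{k+1}^{-1}}$. Since $H_{k+1}-\varepsilon h_kL=H_k$, the right side telescopes. We obtain
\begin{equation}\label{eq:evi}
\tilde F(\phi_k)+\frac{\|\phi_k-\theta\|^2}{2t_k}\le\tilde F(\theta)+\frac{\|\theta\|^2}{2t_k}.
\end{equation}
Take $\theta=\theta^{t_k}$ from (G1) and apply (G2). This proves the first claim, and also $|\tilde F(\phi_k)-F^\circ|\le C\cE_{t_k}$.

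\emph{Size of the steps.} For some $0\preceq B\preceq H_{k+1}/h_k$,
\[
\nabla\tilde F(\phi_{k+1})=(I-h_kBH_{k+1}^{-1})\nabla\tilde F(\phi_k).
\]
Thus $G_{k+1}\le\|\nabla\tilde F(\phi_{k+1})\|_{H_{k+1}^{-1}}\le G_k$. Sum the decrease of $\tilde F$ starting from the last $l$ with $t_l\le t_{k+1}/2$. This gives $G_k\le CD/t_{k+1}$, and so
\begin{equation}\label{eq:steps}
\|\nabla\tilde F(\phi_k)\|_{H_k^{-1}}\le\frac{CD}{t_k},\qquad
\|\Delta_k\|_L\le\frac{CDh_k}{t_{k+1}\sqrt{\varepsilon t_{k+1}}}.
\end{equation}
For $\varepsilon=0$, the first inequality is the claim on $\nabla F(\theta_k)$.

\emph{Distance between the weights.} Interpolate $\phi$ linearly in time, and write $\theta(\gamma k)=\theta_k$. For $t\in\gamma\mathbb N\cap[t_k,t_{k+1})$ we have $\phi(t+\gamma)=\phi(t)-\gamma\nabla F(\phi(t))+\gamma p(t)$, where
\[
p(t)=\nabla F(\phi(t))-\nabla F(\phi_k)-\varepsilon\nabla Q(\phi_k)-\frac{\varepsilon t_{k+1}}{h_k}L\Delta_k .
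\]
The difference of gradients vanishes if $h_k=\gamma$, and otherwise $h_k\le\varepsilon t_k$. Together with \eqref{eq:steps} and $\|\nabla Q\|_{L^{-1}}^2\le2Q$, this gives $\|p(t)\|_{L^{-1}}\le CD\sqrt{\varepsilon/t_{k+1}}$.

Let $E(t)=\phi(t)-\theta(t)$. The first claim gives $\|E(t+\gamma)\|_L\le CD/\sqrt{t_{k+1}}$. A gradient step is nonexpansive, so
\[
\|E(t+\gamma)\|^2\le\|E(t)\|^2+2\gamma\langle p(t),E(t+\gamma)\rangle .
\]
Sum over $t$, and use $\|\theta(\tau)-\theta(t_q)\|\le C\varepsilon D$. With $E=\phi_q-\theta_T$, the result is $\|E\|^2\le C\sqrt\varepsilon\Lambda D^2$.

\emph{Distance in the norm of $K$.} Let $\cB(\theta',\theta)=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle$. Since $\|X\theta_T\|\le C$, Lemma \ref{lem:geom}(iii) at $\lambda=M/\tau$ gives, for all $\theta'$,
\begin{equation}\label{eq:sharp}
\psi(\|\theta'-\theta_T\|_K)\le C\big(\cB(\theta',\theta_T)+\|\theta'-\theta_T\|^2/\tau\big).
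\end{equation}
By \eqref{eq:steps},
\[
\cB(\phi_q,\theta_T)\le\langle\nabla F(\phi_q)-\nabla F(\theta_T),E\rangle\le CD\|E\|_{H_q}/\tau+C\varepsilon\cE .
\]
Finally, $\|E\|_{H_q}^2\le\|E\|^2+C\varepsilon D^2$ and $\|E\|_K\le C$. Inserting these bounds in \eqref{eq:sharp} finishes the proof.
\end{proof}

\subsection{The general case: coupling the two systems}\label{sec:couple}
\begin{proposition}\label{prop:core}
Suppose that (G0)--(G2) hold in the mean-field system, and in the sample system on an event $\mathcal A$. Let $\theta_T$ and $\bar\theta_T$ be the sample and mean-field gradient descent iterates. There is an absolute $c>0$ such that, if $\log T\le\kappa^c$, the data can be coupled with a realization of $\bar\theta_T$ so that
\[
\|\theta_T-\bar\theta_T\|_\tau+s|m(\theta_T)-m(\bar\theta_T)|+|v(\theta_T)-v(\bar\theta_T)|\le C\kappa^{-c}\sqrt\cE
\]
on $\mathcal A$, outside an event of probability $C\kappa^{-c}$. Here $\|\cdot\|_\tau$ is the sample norm, and $m(\bar\theta_T)$, $v(\bar\theta_T)$ are the deterministic mean-field values.
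\end{proposition}
\begin{proof}
Take $\varepsilon=\kappa^{-c_2}$ with $c_2$ a small absolute constant, and let $\vartheta=\varepsilon^5$. We may assume that $\kappa$ is large and $\Lambda\le2\varepsilon^{-1/4}$. Then $q\le C\varepsilon^{-2}$.

Write $A\lesssim B$ if $A\le C\varepsilon^{-p}B$ for an absolute $p$, with probability $1-C\varepsilon$. A bound on the $L^2$ norm implies such a bound, simultaneously over all time indices. We choose $c_2$ last, so that each quantity $\lesssim\kappa^{-1/2}$ is at most $C\varepsilon^3$. Put $\alpha_k=\cE_{t_{k+1}}^{1/2}$. This sequence is nonincreasing, and $n^{-1/2}\le C\kappa^{-1/2}\alpha_k$.

\emph{Step 1: removing degeneracy.}
Run \eqref{eq:short} in the mean-field system with a little noise. Let $\xi_k\in\R$ and $\xi_k'\in\R^d$ be unused standard Gaussians. Replace $\nabla F(\phi_k)$ by
\[
X^*g_k+\vartheta n^{-1/2}\Sigma^{1/2}\xi_k',\qquad g_k=\ell'(r_k,y),\qquad r_k=X\phi_k+\vartheta\alpha_k\xi_k .
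\]
The change has dual norm at most $C\vartheta\alpha_k$, since $\df(1/t_{k+1})\le Cn\alpha_k^2$. By Lemma \ref{lem:stab}(ii), the iterates move by at most $C\varepsilon\alpha_k$ in $\|\cdot\|_{t_k}$. From now on, $\phi_k$ and $w_k$ denote the noisy iterates. Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:sizes}
|\phi_k|_{\lambda_1}+\|g_k-g^\circ\|\le C\alpha_k .
\end{equation}

Define the Gaussian fields $\hat\omega_k=\cI w_k^\perp/\alpha_k+\vartheta\xi_k$ and $\hat u_k=\cJ g_k+\vartheta\xi_k'$, for $k<q$. As in Lemma \ref{lem:lift}, $g_k$ is a function of $(\zeta,y,\hat\omega_{\le k})$, and $w_{k,j}$ is affine in $(\hat u_{l,j})_{l<k}$. In particular, different modes $j$ are independent. Put
\[
A_{lk}=\frac1{\alpha_k}\sum_j\frac{\partial w_{k,j}}{\partial\hat u_{l,j}},\qquad B_{lk}=\E\frac{\partial g_k}{\partial\hat\omega_l}.
\]
The noisy gradient is then $\Sigma^{1/2}(s\E[\zeta g_k]e+p_k)$, and
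\begin{equation}\label{eq:fields}
r_k=s\,m(\phi_k)\zeta+\alpha_k\Big(\hat\omega_k+\sum_{l<k}A_{lk}\frac{g_l}{\sqrt n}\Big),\qquad
p_k=\frac{\hat u_k}{\sqrt n}+\sum_{l\le k}B_{lk}\frac{w_l^\perp}{\alpha_l}.
\end{equation}

\emph{Step 2: no single mode fluctuates much.}
Fix $j$, and modify the system by setting $\cJ_j=0$ and $\xi'_{k,j}=0$. The bound $X^*X\preceq L$ persists, and coordinate $j$ of the modified iterates is deterministic. The operator $X$ changes by $\theta\mapsto n^{-1/2}\cJ_j^*w_j^\perp$. By \eqref{eq:sizes}, the gradient at $\phi_k$ changes by at most $Cn^{-1/2}$ in dual norm. Lemma \ref{lem:stab}(i) therefore gives
\begin{equation}\label{eq:mode}
(\sigma_j+1/t_k)\Var(\phi_{k,j})\le C\varepsilon^{-2}/n .
\end{equation}

\emph{Step 3: the sample process has a fourth moment.}
Fix a label $y_0$ and real numbers $o_k$. Let $\Gamma\in\R^d$ be another unused standard Gaussian on $\Omega'$, and set $\pi(\theta)=n^{-1/2}\E[\Gamma\cdot w]$. As in \eqref{eq:Jstar}, $|\pi(\theta)|\le|\theta|_{\lambda_1}$.

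At step $k$, add the convex term $\delta^2\ell(o_k+\pi(\theta)/\delta,y_0)$ to the objective, and call the new iterates $\phi_k^\delta$. The Hessian is at most $5(K+\lambda_1)\preceq L$, and $\pi(\phi_k)=0$. By Lemma \ref{lem:stab}(i), the numbers $x_k^\delta=\pi(\phi_k^\delta)/\delta$ satisfy
\[
|x_k^\delta|\le C\varepsilon^{-1}\max_l|\ell'(o_l,y_0)| .
\]
The new term acts by adding $\delta\ell'(o_l+x_l^\delta,y_0)\Gamma$ to $\hat u_l$. Hence
\[
x_k^\delta=\frac{\alpha_k}{\sqrt n}\sum_{l<k}A_{lk}^\delta\,\ell'(o_l+x_l^\delta,y_0),
\]
where $A^\delta$ is the kernel of the perturbed recursion. By induction on $k$, using that $\ell''$ is bounded and continuous, $A^\delta\to A$ as $\delta\to0$.

The limit is the recursion \eqref{eq:fields} for $r_k-o_k$, with $o_k=s\,m(\phi_k)\zeta+\alpha_k\hat\omega_k$. Thus, pointwise, $|g_k|\le C\varepsilon^{-1}\max_l|\ell'(o_l,y)|$. It follows that $\E g_k^4\lesssim1$.

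\emph{Step 4: building the data matrix.}
Take one realization of the weight process and $n'$ independent copies of the sample process. Now $w_k\in\R^d$ and $g_k\in\R^{n'}$. In this step all norms are unnormalized Euclidean norms.

Let $\mathbf 1_k$, $k<q$, be the basis vectors of $\R^q$. Let $\hat W$ and $\hat G$ be the matrices with columns
\[
(w_k^\perp/\alpha_k,\ \vartheta\mathbf 1_k)\in\R^{d+q},\qquad(g_k/\sqrt n,\ \vartheta\mathbf 1_k)\in\R^{n'+q}.
\]
Write their Gram--Schmidt decompositions as $\hat W=\mathsf W\hat S_w$ and $\hat G=\mathsf G\hat S_g$, with orthonormal columns $\mathsf w_k$ and $\mathsf g_k$.

Let $S_w$ and $S_g$ be the upper triangular Cholesky factors of the covariances of $(\hat\omega_k)$ and $(\hat u_{k,j})$. These covariances have spectra in $[\vartheta^2,Cq]$. Complete each field with $q$ independent rows. As matrices, the fields are then $\Xi S_w$ and $US_g$, where $\Xi$ and $U$ are independent and standard Gaussian.

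By \eqref{eq:mode} and independence of the modes, the entries of $\hat W^\top\hat W$ have variance $\lesssim1/\kappa$. By Step 3, those of $\hat G^\top\hat G$ have variance $\lesssim1/n$. The means are $S_w^\top S_w$ and $S_g^\top S_g$, the latter up to $O(n^{-1/2})$ per entry. The Cholesky map has Lipschitz constant $C\sqrt q\,\vartheta^{-2}$ near these matrices. Therefore
\begin{equation}\label{eq:chol}
\|\hat S_w-S_w\|\lesssim\kappa^{-1/2},\qquad\|\hat S_g-S_g\|\lesssim n^{-1/2}.
\end{equation}
Stein's lemma gives $\E[U^\top\hat W]=S_gA$ and $\E[\Xi^\top\hat G]=(n'/\sqrt n)S_wB$. The entries of both random matrices are sums of independent terms and have variance $\lesssim1$. Using \eqref{eq:sizes}, \eqref{eq:Jstar} and the independence of $g^\circ$ from $\Xi$, we obtain
\begin{equation}\label{eq:ons}
\|U^\top\hat W-S_gA\|+\|\Xi^\top\hat G-\sqrt nS_wB\|\lesssim1,\qquad
\|A\|\lesssim\sqrt n,\qquad\|B_{\cdot k}\|\lesssim\alpha_k .
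\end{equation}

Given the pairs $(\zeta_i,y_i)$, the vectors are generated in the order $\mathsf w_0,\Xi_0,\mathsf g_0,U_0,\mathsf w_1,\dots$. Each $\mathsf w_k$ or $\mathsf g_k$ is determined by what precedes it. Each $\Xi_k$ or $U_k$ is independent of what precedes it. Let $\tilde Z$ be a further standard Gaussian matrix, let $\Pi$ denote projection orthogonally to the vectors in its subscript, and set
\[
\hat Z=\sum_k(\Pi_{\mathsf g_{<k}}\Xi_k)\,\mathsf w_k^\top+\sum_k\mathsf g_k\,(\Pi_{\mathsf w_{\le k}}U_k)^\top+\Pi_{\mathsf G}\tilde Z\,\Pi_{\mathsf W}.
\]
Add these terms in reverse order of generation. At each stage, conditionally on the earlier variables, the partial sum is standard Gaussian on the subspace of matrices not yet explored. Thus $\hat Z$ is standard Gaussian and independent of the pairs $(\zeta_i,y_i)$. We take its upper left $n'\times d$ block as the data matrix $Z$.

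Define $Y_{lk}=\mathsf g_l\cdot\Xi_k$ for $l<k$, and $Y_{lk}=U_l\cdot\mathsf w_k$ for $l\ge k$. Each entry of $Y$ is standard Gaussian. Direct multiplication gives
\[
\hat Z\mathsf W=\Xi+\mathsf G(U^\top\mathsf W-Y),\qquad
\hat Z^\top\mathsf G=U+\mathsf W(\Xi^\top\mathsf G-Y^\top).
\]
Consequently
\begin{align}
\hat Z\hat W-\Xi S_w-\hat GA
&=\Xi(\hat S_w-S_w)\notag\\
&\quad+\mathsf G\big[U^\top\hat W-S_gA+(S_g-\hat S_g)A-Y\hat S_w\big],\label{eq:row}\\
\hat Z^\top\hat G-US_g-\sqrt n\,\hat WB
&=U(\hat S_g-S_g)\notag\\
&\quad+\mathsf W\big[\Xi^\top\hat G-\sqrt nS_wB+\sqrt n(S_w-\hat S_w)B-Y^\top\hat S_g\big].\label{eq:col}
\end{align}

\emph{Step 5: the realization nearly solves the sample recursion.}
From here on, $X$, $F$, $H_k$ and the norms are those of the sample system. Let $t=t_{k+1}$.

By \eqref{eq:chol} and \eqref{eq:ons}, each column of \eqref{eq:row} has Euclidean norm $\lesssim\sqrt{n/\kappa}$. Restrict to the first $n'$ rows and compare with \eqref{eq:fields}. The added coordinates contribute $\vartheta$ times a standard Gaussian vector. With probability $1-C\varepsilon$, its Euclidean norm is at most $C\varepsilon^3\sqrt n$ for every $k$. Also $|e\cdot w_k^\perp|\lesssim n^{-1/2}$ by \eqref{eq:mode}. Hence
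\[
\|X\phi_k-r_k\|\le C\varepsilon^3\alpha_k .
\]

For \eqref{eq:col}, use the seminorm $[z]=\|\Sigma^{1/2}Pz\|_{t,*}\le\|z\|$ on the first $d$ rows. A standard Gaussian vector has $\E[z]^2\le\df(1/t)\le Cn\alpha_k^2$. So column $k$ of \eqref{eq:col} has seminorm $\lesssim\alpha_k\sqrt{n/\kappa}$, and the added coordinates contribute at most $C\varepsilon^3\alpha_k\sqrt n$. Hence
\[
[Z^\top g_k/n-p_k]\le C\varepsilon^3\alpha_k .
\]
Also $|\langle\zeta g_k\rangle-\E[\zeta g_k]|\lesssim n^{-1/2}$ and $\|s\Sigma^{1/2}e\|_{t,*}\le1$. Since $\ell'$ is Lipschitz and $X^*X\preceq L$, these bounds give
\begin{equation}\label{eq:resid}
\big\|\nabla F(\phi_k)-\Sigma^{1/2}(s\E[\zeta g_k]e+Pp_k)\big\|_{t,*}\le C\varepsilon^3\alpha_k .
\end{equation}

It remains to account for the projection $P$ and for the difference between the two operators $K$. Insert the approximate gradient from \eqref{eq:resid} in the sample recursion. The means satisfy the resulting equation exactly. With tildes denoting centered parts, the remaining residual is, up to sign,
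\[
\rho_k=h_k^{-1}(H_{k+1}\tilde\phi_{k+1}-H_k\tilde\phi_k)+\Sigma^{1/2}P\tilde p_k .
\]
This expression vanishes when $K$ is replaced by $\Sigma$ and $P$ by $I$. So $\rho_k$ is a multiple of the fixed vector $\Sigma^{1/2}e$. Thus $\|\rho_k\|_{t,*}=|\rho_k\cdot\theta^\dagger|$ for a deterministic $\theta^\dagger$ with $\|\theta^\dagger\|_t=1$.

By \eqref{eq:mode}, $\phi_k$ and $\phi_{k+1}$ have covariance at most $C\varepsilon^{-2}n^{-1}(K+1/t)^{-1}$. We also have $H_{k+1}\preceq Ct(K+1/t)$, $t/h_k\le C/\varepsilon$ and $|B_{lk}|/\alpha_l\lesssim1$. Therefore $\Var(\rho_k\cdot\theta^\dagger)\lesssim1/n$, and $\|\rho_k\|_{t,*}\le C\varepsilon^3\alpha_k$.

\emph{Step 6: conclusion.}
By Lemma \ref{lem:stab}(ii), the realized $\phi_q$ is within $C\varepsilon\sqrt\cE$, in $\|\cdot\|_\tau$, of the exact short recursion in the sample system. Lemma \ref{lem:comp} then gives $\|\phi_q-\theta_T\|_\tau^2\le C\varepsilon^{1/8}\cE$.

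In the mean-field system, Step 1 and Lemma \ref{lem:comp} give the same bound for $\phi_q-\bar\theta_T$. The squared mean-field norm dominates the expectation of the squared sample norm, so Markov's inequality applies. Finally, by \eqref{eq:mode}, the realized $e\cdot w_q$ and $\|Pw_q\|$ differ from the mean-field $m(\phi_q)$ and $v(\phi_q)$ by $\lesssim n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Combine Lemmas \ref{lem:lift} and \ref{lem:G} with Proposition \ref{prop:core}. For the risk, $\nabla\mathsf R$ is $1$-Lipschitz and vanishes at $(m^\circ,0)$. By Lemma \ref{lem:comp}, both pairs $(m,v)$ lie within $C\sqrt\cE$ of this point. They are within $C\kappa^{-c}\sqrt\cE$ of each other, so their risks differ by at most $C\kappa^{-c}\cE$.
\end{proof}

\section{Numerical solution of the equations}
Direct integration of \eqref{eq:d1}--\eqref{eq:d4} needs kernels with $T^2$ entries. The proof provides a much shorter closed system. On the grid \eqref{eq:grid}, keep \eqref{eq:d1}--\eqref{eq:d3} and replace \eqref{eq:d4} by
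\begin{equation}\label{eq:solver}
w_{k,j}=\frac{\sigma_j}{1+6\varepsilon t_k(\sigma_j+\lambda_1)}\Big(6\varepsilon t_km^\circ e_j-\sum_{l<k}h_lf_{l,j}\Big).
\end{equation}
This system is causal, so no fixed-point iteration over the kernels is needed.

\begin{theorem}\label{th:solver}
Assume (A1)--(A4) and $\df(M/\tau)\le c_0n$. For every $\varepsilon\in(0,1/2]$, the system \eqref{eq:d1}--\eqref{eq:d3}, \eqref{eq:solver} has $q\le C\varepsilon^{-1}(1+\log T)$ steps. Its output $(m_q^\varepsilon,v_q^\varepsilon)$ satisfies
\[
|\mathsf R(m_q^\varepsilon,v_q^\varepsilon)-\bar\cR_T|\le C\varepsilon^{1/8}(1+\log T)^{1/4}\,\cE .
\]
\end{theorem}
\begin{proof}
The proof of Lemma \ref{lem:lift} identifies this system with \eqref{eq:short} in the mean-field system. Apply Lemmas \ref{lem:G} and \ref{lem:comp}, and use the Lipschitz property of $\nabla\mathsf R$.
\end{proof}

An accuracy $\delta\cE$ thus needs $O(\delta^{-8}(1+\log T)^3)$ time points. By Lemma \ref{lem:stab}(i), errors in the forces are amplified by at most $2/\varepsilon$. The theorem concerns the time discretization only: the Gaussian expectations in \eqref{eq:d1}--\eqref{eq:d3}, now of dimension $O(q)$, must still be evaluated.

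\section{Conclusion}
For convex learning on Gaussian data, within the horizons stated above, the accuracy of DMFT is governed by an effective dimension and not by the ratio $n/d$. It yields the scaling laws of non-quadratic losses with their constants.

Several limits remain. The exponent $c$ is small, and we have not tried to optimize it. SGD is covered only when its noise is negligible at the scale of the risk. For the noiseless perceptron, we do not treat the final logarithmic approach to the max-margin classifier. Convexity is essential to Lemmas \ref{lem:stab} and \ref{lem:comp}, so networks with hidden units would need another source of stability.

\appendix
\section{Useful probability results}\label{app:prob}
\begin{proof}[Proof of Lemma \ref{lem:geom}]
In the mean-field system, each $\cJ_j^*$ annihilates constants. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Jstar}
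\|\cJ^*w^\perp\|\le\sum_j\Var(w_j)^{1/2}\le\sqrt{\df(\lambda)}\;|\theta|_\lambda .
\end{equation}
Also, $\cI w^\perp$ has law $\mathcal N(0,v(\theta)^2)$ and is independent of $(\zeta,y)$. This proves (i) with the constant $4$, and (ii) without the term $n^{-1/4}$.

In the sample system, $\{w^\perp:|\theta|_\lambda\le1\}$ is an ellipsoid. Its semi-axes are at most one. Their squares sum to at most $\df(\lambda)$, because $\Sigma^{1/2}P\Sigma^{1/2}\preceq\Sigma$. We use three standard facts \cite{LT,Vershynin}.
\begin{itemize}
\item By Gaussian comparison, the supremum of the Euclidean norm of $Zw^\perp$ over this ellipsoid has mean at most $\sqrt{n'}+\sqrt{\df(\lambda)}$.
\item Condition on the pairs $(\zeta_i,y_i)$, with $\|\zeta\|\le1.1$. By symmetrization and contraction, the supremum of the left side of (ii) over $|\mu|+|\theta|_\lambda\le1$ has mean at most $C(1+\sqrt{\df(\lambda)})/\sqrt n$.
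\item A $1$-Lipschitz function of $Z$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\end{itemize}
Chebyshev's inequality gives $\|\zeta\|\le1.1$ with probability $1-C/n$. The first and third facts give $\|X^\perp\theta\|\le2.1|\theta|_{\lambda_1}$, hence (i). The second and third give (ii), by homogeneity.

For (iii), Chebyshev's inequality and the bound on $\E\zeta^4$ give $\langle|\zeta|\rangle\ge c$. Hence $\langle\E_G|\mu\zeta+vG|\rangle\ge c\nu$. For $c_1$ small, (i) and (ii) then give $\langle|\Delta|\rangle\ge c\nu$ and $\|\Delta\|\le C\nu$. By the Paley--Zygmund inequality, $|\Delta|\ge c\nu$ on a set of mass $c'>0$.

Choose $R'$ so that $\{|r|>R'\}$ has mass at most $c'/3$. Choose $\eta>0$ so that $\min_{|x|\le R'+1}\ell''(x,y)<\eta$ on mass at most $c'/3$. In the sample system the latter holds with probability $1-C/n$. On the remaining mass $c'/3$, the integrand in (iii) is at least $\eta\,\psi(c\nu)/2$. It is nonnegative everywhere else.
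\end{proof}

\section{Proof of Corollary \ref{cor:power}}
Let $\sk=\tau^{1/a}=O(n)$. Then $\df(1/\tau)\asymp\sk$ and $\cE\asymp\sk^{-2\beta}+\sk/n$, so $\kappa\ge cn^{1/(1+2\beta)}$. Condition \eqref{eq:horizon} holds for a large fixed $M$.

The Hessian of $\mathsf R$ is continuous and positive definite, so $\bar\cR_T\asymp N(\bar\theta_T)^2$. Lemma \ref{lem:comp} gives $N^2+\|\bar\theta_T\|^2/\tau\le C\cE$. It remains to prove $N^2\ge c\cE$ in the mean-field system. Let $\eta$ be a small constant.

\paragraph{Variance-dominated times.}
Suppose that $\sk^{-2\beta}<\eta\sk/n$. Let $\theta$ be $\theta^\tau$ from Lemma \ref{lem:G}, minus $\delta n^{-1/2}\Sigma^{-1/2}\cJ g^\circ$ restricted to the first $\min(\lceil\sk\rceil,n)$ modes. Since $X^*g^\circ=n^{-1/2}\Sigma^{1/2}\cJ g^\circ$,
\[
F(\theta)+\|\theta\|^2/(2\tau)-F^\circ\le(-c\delta+C\delta^2+C\eta)\,\sk/n .
\]
Choose $\delta$ and then $\eta$ small. By \eqref{eq:evi}, $F(\bar\theta_T)\le F^\circ-c\sk/n$. Now use convexity and the mean-field form of \eqref{eq:noise}, at $\lambda=J^{-a}/\tau$. This gives
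\[
c\,\sk/n\le C\sqrt{J\sk/n}\,\big(N+J^{-a/2}\sqrt{\sk/n}\big).
\]
Since $a>1$, a large fixed $J$ yields $N^2\ge c\sk/n$.

\paragraph{Bias-dominated times.}
Otherwise $\cE\le C\sk^{-2\beta}$ and $\sk=o(n)$. Projecting on the modes $j>J\sk$ gives
\[
N\ge c(J\sk)^{-\beta}-C(J\sk)^{-a/2}\|\bar\theta_T\|\ge\sk^{-\beta}(cJ^{-\beta}-CJ^{-a/2}).
\]
For large $J$ this is at least $c\sk^{-\beta}$, because $\beta<a/2$.

\paragraph{All times.}
Assume $\inf\ell''>0$. Restricting $X^*g$ to the first $4n$ modes gives $\|X^*g\|^2\ge cn^{-a}\|g\|^2$ for all $g$. In the sample system this is the usual lower bound on the singular values of an $n\times4n$ Gaussian matrix. In the mean-field system, $\cJ g/\sqrt n$ has norm $2\|g\|$ on these modes, while the other terms have norm at most $\|g\|$.

Also, $F-\langle\min_r\ell(r,y)\rangle\asymp\|\ell'(X\theta,y)\|^2$. By the descent inequality, both quantities are at most $Ce^{-ct/n^a}$ at time $t$. Sum the displacements over time intervals of length $n^a$, and use $\inf\ell''>0$. For all $t'\ge t$ we get
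\[
n^{-a}\|\theta(t')-\theta(t)\|^2+\|X(\theta(t')-\theta(t))\|^2\le Ce^{-ct/n^a}.
\]
Lemma \ref{lem:geom}(iii) at $\lambda=Cn^{-a}$ gives the same bound for $\|\theta(t')-\theta(t)\|_K^2$.

Thus, after time $Jn^a$, both risks move by at most $Ce^{-cJ}$. For all $t\ge n^a$, the mean-field iterate has $F\le F^\circ-c$ and $\|\theta\|^2\le Cn^a$. The variance argument above therefore keeps $\bar\cR$ bounded below. Apply the first part of the corollary up to time $Jn^a$, and let $J\to\infty$.\qed

\section{Proof of Theorem \ref{th:perc}}
We reduce to Proposition \ref{prop:core} by keeping only the samples near the decision boundary. Put
\[
\sk=\tau^{1/(a+\beta)},\qquad\sm=\sk^\beta .
\]
Then $\tau=\sm\sk^a$, $\sk\le Cn/\sm$ and $n/\sm\ge cn^{1/(1+\beta)}$. All statements below hold in the mean-field system. Unless another probability is given, they hold with probability tending to one in the sample system.

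\paragraph{Slabs.}
For fixed $A>0$, let $F_A=\langle\ell(X\theta,y)\mathbf 1\{|\zeta|\le A/\sm\}\rangle$. The slab $\{|\zeta|\le A/\sm\}$ has probability $p\asymp A/\sm$.

Condition on which samples fall in the slab. Then $F_A/p$ is an instance of the model of Section 4, with $n$ replaced by $np$, with $s^2=\E[\zeta^2\mid\text{slab}]$, and with $\zeta$ replaced by $\zeta/s$. The condition on $n'$ holds with probability arbitrarily close to one if its constant is large. The same identification holds in the mean-field system, on restricting $\Omega$ to the slab and replacing $\cJ$ by $\cJ/\sqrt p$.

Gradient descent on $F_A$ with step $\gamma$ is gradient descent on $F_A/p$ with step $p\gamma$, and (A4) still holds. We write $\theta(t)$ and $\theta^A(t)$ for the descents on $F$ and $F_A$.

\paragraph{Lower bounds on the loss.}
Projecting $w$ on the modes $j>\sk$ gives, for every $\theta$,
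\begin{equation}\label{eq:teach}
|m(\theta)|\le C\sm\,\big(v(\theta)+\sk^{-a/2}\|\theta\|\big).
\end{equation}
The margin is $yX\theta=|\zeta|m(\theta)+yX^\perp\theta$, and the loss dominates its negative part. On a slab with a small constant $A_0$, apply Lemma \ref{lem:geom}(ii) to $(yX^\perp\theta)_-$, with $\lambda$ a large multiple of $\sk^{-a}$. Bound the term $|\zeta|m(\theta)$ by \eqref{eq:teach}. For all $A\ge A_0$ and all $\theta$, this gives
\begin{equation}\label{eq:coer}
\sm F_A(\theta)\ge c\,v(\theta)-C\sk^{-a/2}\|\theta\| .
\end{equation}

Next suppose that $v(\theta)+\sk^{-a/2}\|\theta\|\le R$ and $m(\theta)\le\sm/A'$, with $A'\ge1$. By Lemma \ref{lem:geom}(ii), the average margin on the slab $A'$ is at most $1+CR$. Jensen's inequality gives $\sm F_{A'}(\theta)\ge c_RA'$.

Together with \eqref{eq:teach} and \eqref{eq:coer}, this shows that for each $R$ there is $C_R$ such that, for every fixed $A\ge C_R$,
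\begin{equation}\label{eq:box}
\sm F_A(\theta)+\sk^{-a}\|\theta\|^2\le R\quad\Longrightarrow\quad
v(\theta)\le C_R\ \text{ and }\ C_R^{-1}\le m(\theta)/\sm\le C_R .
\end{equation}

\paragraph{Upper bounds along the descents.}
Fix $\eta\in(0,1]$. Let $\sk_\eta$ and $\sm_\eta$ be the scales at time $\eta\tau$. Take $w$ equal to $\sm_\eta e$ restricted to the first $\sk_\eta$ modes. It has $m\ge\sm_\eta/2$, $v\le C$ and $\|\theta\|^2\le C\sk_\eta^a$. The first two moments of its loss are at most $C/\sm_\eta$, so $F\le C/\sm_\eta$ at this point.

Use this point in \eqref{eq:evi} with $\varepsilon=0$. Both descents, at time $\eta\tau$ rounded to the grid, have
\begin{equation}\label{eq:early}
\text{objective}\le C/\sm_\eta,\qquad\text{squared norm}\le C\eta^{a/(a+\beta)}\sk^a .
\end{equation}
With $\eta=1$, the same inequality bounds the squared norms by $C\sk^a$ for all $t\le\tau$. Hence \eqref{eq:box} applies on $[\eta\tau,\tau]$, with a constant $C_\eta$ independent of $A$.

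Gradient norms are nonincreasing, so on $[\tau/2,\tau]$ their squares are at most $C/(\sm\tau)$.

Finally, apply Lemma \ref{lem:geom}(iii) on the slab $A=1$. Let $\theta$ be the final point of either descent, and let $\cB$ be the Bregman divergence of its objective. Then, for all $E$,
\begin{equation}\label{eq:sharp2}
\psi\big(v(E)+|m(E)|/\sm\big)\le C\sm\,\big(\cB(\theta+E,\theta)+\|E\|^2/\tau\big).
\end{equation}

\paragraph{The other samples are negligible.}
Let $F^{\rm out}=F-F_A\ge0$. In the sample system, $\theta^A$ is independent of the samples outside the slab. In the mean-field system, $\cJ^*w^\perp$ vanishes outside the slab along $\theta^A$, by the proof of Lemma \ref{lem:lift}. In both cases $\E F^{\rm out}(\theta^A(t))$ is a Gaussian integral. Using $\ell\le e^{-yr}$ and \eqref{eq:box}, it is at most $C_\eta e^{-A/C_\eta}/\sm$ for $t\in[\eta\tau,\tau]$.

Let $E(t)=\theta(t)-\theta^A(t)$. Both $F_A$ and $F^{\rm out}$ are convex and $1/(4\gamma)$-smooth, so $\|\nabla F^{\rm out}\|^2\le F^{\rm out}/(2\gamma)$. Expanding one step and using co-coercivity of $\nabla F_A$ gives
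\[
\|E(t+\gamma)\|^2\le\|E(t)\|^2+2\gamma F^{\rm out}(\theta^A(t)).
\]
Fix $\delta>0$. Choose $\eta$ small in \eqref{eq:early}, and then $A$ large. With probability at least $1-\delta-o(1)$,
\[
\|E(\tau)\|\le\delta\,\sk^{a/2},\qquad F^{\rm out}(\theta^A(\tau))\le\delta/\sm .
\]
At time $\tau$, the Bregman divergence of $F_A$ satisfies
\[
\cB(\theta,\theta^A)\le F^{\rm out}(\theta^A)+\langle\nabla F(\theta)-\nabla F_A(\theta^A),E\rangle\le C\delta/\sm .
\]
By \eqref{eq:sharp2}, the pairs $(m/\sm,v)$ of the two descents differ by at most $C\sqrt\delta$. Here $C$ does not depend on $A$ or $\eta$.

\paragraph{Conclusion.}
For fixed $A$, the problem $F_A/p$ has horizon $p\tau\asymp\sk^a$ and $s\asymp1/\sm$. It satisfies (G0)--(G2) with $\cE=1$, $m^\circ=0$ and $F^\circ=0$:
\begin{itemize}
\item (G0) holds for $M$ large, since $\sk\le Cnp$;
\item (G1) holds with $\theta^t=0$;
\item (G2) follows from \eqref{eq:teach} and \eqref{eq:coer}.
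\end{itemize}
Here $\kappa=np$ is at least a power of $n$, and $\log T=O(\log n)$. Proposition \ref{prop:core} shows that the pairs $(m/\sm,v)$ of the sample and mean-field descents on $F_A$ differ by $o(1)$ in probability. Letting $\delta\to0$ gives the same conclusion for $F$.

By \eqref{eq:box}, $m_T\asymp\sm$ and $v_T\le C$. Projecting on the modes $j>J\sk$ gives $v_T\ge cJ^{-\beta}-CJ^{-a/2}$, which is positive for a large fixed $J$. The classification error equals $\pi^{-1}\operatorname{arccot}(m/v)\sim v/(\pi m)$, and both claims follow.\qed

\section{Proof of Corollary \ref{cor:sgd}}
Condition on the data, and let $\theta_k^b$ be the SGD iterates. Let $\cE$ be the order of the predicted error, so that $\cE=1/\sm$ for the perceptron. In both settings $\|\nabla F(\theta_k)\|^2\le C\cE/\tau$ for $T/2\le k\le T$.

The gradient noise has variance at most $\nu/\gamma$, where
\[
\nu=\frac{C\gamma}{bn^2}\sum_i\|x_i\|^2=O_P\Big(\frac1{bn}\Big).
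\]
By hypothesis $\nu\Lambda=o_P(\cE)$. Put $\delta=\sqrt{\nu/\cE}$. Gradient steps are nonexpansive, so $\E\|\theta_k^b-\theta_k\|^2\le\nu\gamma k$. By \eqref{eq:sharp} or \eqref{eq:sharp2}, it suffices to show that $\E\,\cB(\theta_T^b,\theta_T)=o_P(\cE)$.

If $\delta T\le1$, smoothness bounds this expectation by $\nu T\le\delta\cE$.

Suppose that $\delta T>1$. For every $\theta$ determined by the first $k$ steps,
\begin{equation}\label{eq:sgd}
2\gamma\,\E[F(\theta_{k+1}^b)-F(\theta)]\le\E\|\theta_k^b-\theta\|^2-\E\|\theta_{k+1}^b-\theta\|^2+2\gamma\nu .
\end{equation}
Let $S_j$ be the average of $\E F$ over the last $j$ iterates. Summing \eqref{eq:sgd} with $\theta=\theta_{T-j}^b$ gives $S_j\le\E F(\theta_{T-j}^b)+\nu$. Hence $S_j\le S_{j+1}+\nu/(j+1)$, and $S_1\le S_j+\nu\Lambda$.

Now sum \eqref{eq:sgd} with $\theta=\theta_T$ and $j=\lceil\delta T\rceil$. This gives
\[
S_j-F(\theta_T)\le C(\nu T/j+\cE j/T)\le C\delta\cE .
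\]
The linear term of $\cB$ is at most $\|\nabla F(\theta_T)\|\sqrt{\nu\tau}\le C\delta\cE$ in expectation. Therefore $\E\,\cB(\theta_T^b,\theta_T)\le C\delta\cE+\nu\Lambda$, as required.\qed

\end{document}
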